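# Generalizing complier effects under hidden selection: Optimal use of response histories

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for generalizing an experiment with noncompliance assume that, given covariates, participants and nonparticipants comply and respond to treatment alike. This is hard to believe, because joining a study and complying with it are both acts of cooperation. We show that the assumption can be dropped when researchers know who responded to earlier solicitations. Selection may depend arbitrarily on compliance types and potential outcomes, and may drift arbitrarily over time. We require overlap, and that the date of the experiment among $T$ solicitations be uninformative. First, we construct closed-form weights that consistently estimate the target complier average causal effect (T-CACE) with no model for selection, compliance, or outcomes. Second, we determine the minimax error. With $M$ units, response probabilities at least $\varepsilon$, and a complier share at least $p$, it is of order
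$$\min\left\{1,\ \sqrt{\frac{\log(1/p)}{\varepsilon T}}+\frac{1}{p\sqrt{\varepsilon M}}\right\}.$$
Weak compliance therefore raises the price of hidden selection only logarithmically. Finally, we give finite-sample confidence sets that are valid at any instrument strength, and a sensitivity analysis for the timing assumption.

## 1 Introduction

Researchers who run an encouragement experiment usually want to know what the treatment would do for people outside it. Chen and Huang (2025) formalize this goal as the *target complier average causal effect* (T-CACE). They point to the main obstacle: selection into a study is likely to be confounded with the propensity to comply. Their identification result assumes that measured covariates remove this confounding, a condition called mean exchangeability. When it fails, their sensitivity analysis gives an interval that does not shrink as data accumulate.

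Chen and Huang also note that organizations often keep records of who responded to earlier surveys or followed earlier regimens. They use such records as a diagnostic. In this paper, we show that a long enough record can replace mean exchangeability, and we determine how long it must be.

We consider a list of people who are solicited on $T$ dates. An experiment is run on those who respond on one of these dates. Every date's respondents may be badly unrepresentative, each in a different way. We assume that people's compliance types and effects do not depend on the date, and that the date was not chosen in light of who would respond.

Our first result is that the squared biases left by adjusting for earlier responses have a bounded sum over all dates. This does not yet give an estimator, because the adjustment involves unrestricted functions of up to $T-1$ binary variables. Our second result is a closed-form weighting rule that inherits the guarantee without estimating those functions. The same weights attain the parametric rate if mean exchangeability holds with smooth regression functions.

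Our third result is the minimax rate displayed in the abstract, which is sharp in all four parameters. It bears on an open question of Chen and Huang, who ask how to limit the damage done by weak instruments in generalization. A bias in the intent-to-treat effect is ordinarily multiplied by $1/p$ in a complier effect. With optimal weights, the error from hidden selection is multiplied by only $\sqrt{\log(1/p)}$.

Section 2 gives the setup and related work. Section 3 treats identification, and Section 4 presents the estimators and the minimax theorem. Section 5 covers confidence sets, sensitivity analysis, and the exclusion restriction. Section 6 concludes. Proofs are in the Supplementary Materials.

### 1.1 Motivating Example: Recruiting voters for a canvassing study

Kalla and Broockman (2020) invited 217,600 registered voters to a survey and ran a deep canvassing experiment on the 7,870 who responded. Voters who answer a mailed survey may be more willing to talk to a canvasser, and more open to persuasion. For the remaining voters, only demographics and turnout are available, and these are unlikely to capture either trait.

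Suppose that the organization had mailed the same voters many times and had logged who answered. Each mailing reaches its own skewed subset of the list, and none measures the outcome of interest. We ask whether this log is enough to recover the effect of canvassing on compliers who stayed out of the experiment. The example serves only to interpret our assumptions. The paper is theoretical, and its guarantees need much longer records than the five elections available in that study.

## 2 Background

A *frame* consists of $M$ units. Unit $i$ has covariates $X_i$, potential treatments received $D_i(0),D_i(1)\in\{0,1\}$, and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$ indexed by treatment received. For $t=1,\dots,T$, let $R_{ti}\in\{0,1\}$ indicate whether the unit would respond on date $t$ if no experiment had yet been run. We write
$$X_{ti}=(X_i,R_{1i},\dots,R_{t-1,i})$$
for its covariates and history before date $t$, and drop the index $i$ for a generic unit. Unless we condition on the frame, units are i.i.d. from an unknown law $P$. Features shared by all units on a date, such as the wording of a mailing, are part of $P$.

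The experiment takes place on date $J$. The study sample consists of the units with $S_i:=R_{Ji}=1$, and the target population consists of the others. We observe $J$ and $(X_{Ji},S_i)$ for every unit. We observe the assignment $Z_i$, the treatment $D_i$, and the outcome $Y_i$ only in the study. Responses after date $J$ appear only in our proofs.

We maintain the usual conditions of Angrist, Imbens and Rubin (1996) throughout Sections 3, 4, and 5.1.

**Assumption 1 (Randomized and Valid Instrument).** The $Z_i$ are fair coin flips, independent of each other, of the frame, and of $J$. Moreover, $D_i=D_i(Z_i)$, $Y_i=Y_i(D_i)$, and $D_i(1)\ge D_i(0)$.

Let $C=D(1)-D(0)$ indicate compliers, let $\bar p=\mathbb E[C]$, and let $A=C\{Y(1)-Y(0)\}$ be the effect of assignment. Define
$$\theta_t^Y=\mathbb E[(1-R_t)A],\qquad \theta_t^D=\mathbb E[(1-R_t)C],\qquad \tau_t=\theta_t^Y/\theta_t^D,$$
with $0/0=0$ throughout. Our estimand is $\tau_{\text{T-CACE}}=\tau_J$, the average effect among compliers who do not enter the study.

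Chen and Huang (2025) assume that the conditional means of $A$ and $C$ carry over from the study to the target. We replace this with the following condition.

**Assumption 2 (Uninformative Timing).** The date $J$ is uniform on $\{1,\dots,T\}$ and independent of the frame.

Assumption 2 places no restriction on who responds. In the canvassing example, persuadable compliers may be overrepresented on every date, by amounts that change without any pattern. There are three ways to read the assumption.

1. It holds by design if the experiment is attached to a randomly chosen solicitation and the potential variables are stable over time.
2. Without randomization, our bounds are averages over the dates on which the experiment could have been run. They show that few dates are bad.
3. Suppose that the experiment uses the latest solicitation, and that the frame's response vectors form a stationary sequence given its covariates and potential variables. The analyst can draw $J$ and keep only the last $J$ vectors. The retained records, covariates, and potential variables then have the same joint law as under Assumption 2.

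The assumption fails if the study's invitation, unlike the others, advertises a topic that attracts persuadable voters. It also fails if a shock on the day of the study moves both participation and effects. Section 5.1 allows limited departures.

**Assumption 3 (Overlap).** For some $\varepsilon>0$ and all $t$, $\pi_t:=\mathbb P(R_t=1\mid X_t)\ge\varepsilon$ almost surely.

This condition involves only observable variables. It says that no history makes a voter unreachable. The functions $\pi_t$ are unknown and otherwise arbitrary.

Existing point identification results for transported complier effects rest on exchangeability between study and target (Rudolph and van der Laan, 2017; Clark et al., 2024; Chen and Huang, 2025). Sensitivity analyses for generalization bound its failure by a parameter that the analyst supplies (Nie, Imbens and Wager, 2021; Asiaee et al., 2026). Using repeated behavior to correct for hidden selection goes back to Politz and Simmons (1949). Modern versions assume propensity fixed effects (Blackwell and Yamauchi, 2021), a propensity matrix of small nuclear norm (Ma and Chen, 2019), or a factor structure (Wang and Blei, 2019; Deaner, 2021). We assume no such structure. Random timing has been used to analyze synthetic controls (Bottmer et al., 2024) and to predict arbitrary sequences (Drucker, 2013; Qiao and Valiant, 2019). In those problems past *outcomes* are observed, whereas we observe only past participation.

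Two papers are closest in method. Chen, Valiant and Valiant (2020) compute weights for worst-case data under a sampling design that is known, or from which polynomially many samples can be drawn. Their guarantee is relative to the best weights for that design. Here the design is unknown, past samples need not share a distribution, and $T$ may be far smaller than $M$. Cheng and Ge (2018) reweight a fully observed missingness pattern with unknown probabilities so that it is spectrally close to a complete one. Our weights have a related property, but each date's weights must be fixed before later dates are seen. Neither paper treats noncompliance or derives a minimax rate in the length of the record.

## 3 Identifying the Target Complier Average Causal Effect

Consider applying the formula of Chen and Huang (2025) on date $t$, with the history included among the covariates:
$$\tilde\theta_t^Y=\mathbb E\big[(1-R_t)\,\mathbb E(A\mid X_t,R_t=1)\big],\qquad \tilde\theta_t^D=\mathbb E\big[(1-R_t)\,\mathbb E(C\mid X_t,R_t=1)\big].$$
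An experiment on date $t$ identifies both quantities, and hence $\tilde\tau_t=\tilde\theta_t^Y/\tilde\theta_t^D$. They are generally biased, but the total squared bias is limited.

**Theorem 3.1 (Total Bias from Hidden Selection).** Under Assumption 3,
$$\sum_{t=1}^T(\tilde\theta_t^Y-\theta_t^Y)^2\le\frac{\bar p}{\varepsilon},\qquad \sum_{t=1}^T(\tilde\theta_t^D-\theta_t^D)^2\le\frac{\bar p}{\varepsilon}.$$
If Assumption 2 also holds, then $\mathbb E\big[\theta_J^D\,|\tilde\tau_J-\tau_J|\big]\le2\sqrt{\bar p/(\varepsilon T)}$.

*Proof.* In §A.2.

Whenever a solicitation selects on a hidden moderator, its responses reveal part of that moderator, and that part is adjusted for on all later dates. The same mechanism underlies the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012).

No such guarantee can hold on a prespecified date. For example, let the $R_t$ be fair coin flips, let everyone comply, and let $A=R_T$. The formula is exact before date $T$, while $\tilde\tau_T=1$ and $\tau_T=0$.

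Theorem 3.1 leaves a statistical obstacle. Both $\pi_t$ and the regression functions are unrestricted, and once $t$ is much larger than $\log M$, each unit may have its own history. On a fixed date, this curse of dimensionality defeats estimation even when exchangeability holds (Robins and Ritov, 1997). We show next that Assumption 2 removes this obstacle too.

## 4 Estimating the T-CACE

We encode the weights for date $t$ in an *imbalance vector* $e_t$ belonging to
$$\mathcal E_t=\{e\in\mathbb R^M: e_i=-1\text{ whenever }R_{ti}=0\}.$$
Its free coordinates are the respondents' weights, which may be negative. For any unit-level variable $v\in\mathbb R^M$, the number $e_t^\top v$ is the weighted study total minus the target total. Given $e_J$, define
$$\hat\theta^Y=\frac1M\sum_{i:S_i=1}e_{Ji}(2Z_i-1)(2Y_i-1),\qquad \hat\theta^D=\frac1M\sum_{i:S_i=1}e_{Ji}(2Z_i-1)(2D_i-1),$$
and the truncated Wald ratio
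$$\hat\tau=\frac{\hat\theta^Y}{\max\{\hat\theta^D,|\hat\theta^Y|\}}.\tag{1}$$
We write $\bar\theta^Y=M^{-1}\sum_i(1-S_i)A_i$ and $\bar\theta^D=M^{-1}\sum_i(1-S_i)C_i$ for the corresponding frame quantities.

### 4.1 Sequential Balancing Estimator

No choice of weights balances every unobserved variable. We instead make $e_1,e_2,\dots$ nearly orthogonal, so that no variable is imbalanced on many dates. To do so, we replay the record and let each date's weights balance the imbalances left on earlier dates.

Let $k_t$ be a positive semidefinite kernel on the values of $X_t$ with $k_t(x,x)\le1$. The zero kernel is allowed. Let $K_t$ be its $M\times M$ Gram matrix. Starting from $G_0=0$, compute for $t=1,2,\dots$
$$H_t=\{(M+t)I-G_{t-1}\}^{-1},\qquad \Sigma_t=H_t+\frac{H_t^2}{\operatorname{tr}(H_t^2)}+\frac{I+K_t}{M},\tag{2}$$
$$e_t=\operatorname*{arg\,min}_{e\in\mathcal E_t}e^\top\Sigma_te,\qquad q_t=e_t^\top\Sigma_te_t,\qquad G_t=G_{t-1}+\frac{e_te_t^\top}{q_t}.\tag{3}$$
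If $\mathcal S$ is the set of respondents on date $t$, their weights are $(\Sigma_t)_{\mathcal S\mathcal S}^{-1}(\Sigma_t)_{\mathcal S\mathcal S^c}\mathbf 1$. We denote the resulting estimator (1) by $\hat\tau_{\rm sb}$. It runs in polynomial time and uses none of $T$, $\varepsilon$, or $\bar p$.

The first two terms of $\Sigma_t$ are adapted from the upper barrier of Batson, Spielman and Srivastava (2012). They penalize directions in which imbalance has accumulated. The last term is the usual kernel balancing objective.

**Theorem 4.1 (Finite-Sample Guarantee).** For every frame, the recursion is well defined and
$$\sum_{t=1}^T\frac{(e_t^\top v)^2}{q_t}\le(M+T)\|v\|^2\qquad\text{for all }v\in\mathbb R^M.\tag{4}$$
Under Assumption 2,
$$\mathbb E\left[\frac{(\hat\theta^Y-\bar\theta^Y)^2}{q_J}\,\middle|\,\text{frame}\right]\le\frac1T+\frac1M,\tag{5}$$
and the same holds for $\hat\theta^D-\bar\theta^D$. Under Assumption 3, $\mathbb E[q_t]\le4/\varepsilon$ for every $t$.

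*Proof.* In §B.2.

Inequality (5) needs neither overlap nor independence across units. The observable number $q_J$ measures how hard it is to generalize from the realized study. Overlap is used only to show that this number is moderate.

### 4.2 Multiple Robustness

Researchers need not choose between uninformative timing and mean exchangeability. The same estimator is consistent under either.

**Theorem 4.2 (Consistency of the Sequential Balancing Estimator).** Suppose that Assumption 3 holds.

(i) Under Assumption 2,
$$\mathbb E\big[\theta_J^D\,|\hat\tau_{\rm sb}-\tau_J|\big]\le4\sqrt{\frac{\bar p}{\varepsilon T}}+\frac{10}{\sqrt{\varepsilon M}}.$$

(ii) Suppose instead that $J=t$ is fixed. If $\mathbb E[A\mid X_t,R_t]$ and $\mathbb E[C\mid X_t,R_t]$ are functions of $X_t$ alone, each with norm at most $\Lambda$ in the reproducing kernel Hilbert space of $k_t$, then
$$\theta_t^D\,\mathbb E|\hat\tau_{\rm sb}-\tau_t|\le\frac{4\Lambda+10}{\sqrt{\varepsilon M}}.$$

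*Proof.* In §B.3.

Part (i) holds uniformly over all selection mechanisms with overlap, whatever the dimension of the hidden confounders. When $T\ge M$, it gives the parametric rate.

### 4.3 Weak Instruments and the Minimax Rate

We now ask how well any estimator can do, particularly when compliers are rare. Let $\mathcal P(T,\varepsilon,p)$ contain all laws $P$ that satisfy Assumptions 1 and 3 and
$$\bar p\ge p,\qquad \mathbb P(R_t=0\mid C=1)\ge\tfrac14\quad\text{for all }t.$$
The second condition says that the study leaves a fixed share of compliers in the target. Define
$$\rho=\sqrt{\frac{\log(1/p)}{\varepsilon T}}+\frac1{p\sqrt{\varepsilon M}}.$$

**Theorem 4.3 (Minimax Rate for the T-CACE).** Under Assumption 2, for all $M,T\ge1$ and $\varepsilon,p\in(0,1/4]$,
$$\frac{\min\{1,\rho\}}{1440}\ \le\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P(T,\varepsilon,p)}\mathbb E\,|\hat\tau-\tau_{\text{T-CACE}}|\ \le\ 52\min\{1,\rho\},$$
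where the infimum is over all estimators. The lower bound remains true if all $T$ responses of every unit are revealed. It also remains true if overlap must hold conditionally on the potential variables.

*Proof.* The upper bound is in §B.4 and the lower bound is in §B.5.

Uniformly consistent generalization is therefore possible if and only if
$$\varepsilon T/\log(1/p)\to\infty\qquad\text{and}\qquad \varepsilon p^2M\to\infty.$$
The second term of $\rho$ is unavoidable even when participants are a random sample. The first term is the entire cost of hidden selection. The two costs add, and hidden selection does not affect the rate once $T\ge p^2M\log(1/p)$.

On this class, Theorem 4.2 bounds the error of $\hat\tau_{\rm sb}$ by $16/\sqrt{p\varepsilon T}+40/(p\sqrt{\varepsilon M})$. It is thus rate optimal when $p$ is bounded away from zero or when $T\ge pM$. To cover the remaining cases, we use the fact that $A$ and $C$ vanish outside the compliers. Only sparse variables need to be balanced.

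Let $\nu$ be the law on $\{-1,0,1\}^M$ with independent coordinates that take each of the values $\pm1$ with probability $p/2$. Write $|v|$ for the number of nonzero coordinates of $v$. Set $\Phi_0=1$ and
$$\Phi_t=\sum_v\nu(v)\prod_{s\le t}\Big\{\cosh(\lambda e_s^\top v)\exp(-\lambda^2|v|/\varepsilon)\Big\},\qquad \lambda=\min\left\{\varepsilon,\sqrt{\frac{\varepsilon\log(1/p)}T+\frac{\varepsilon}{pM}}\right\}.$$
On each date, choose
$$e_t\in\mathcal E_t\quad\text{to minimize}\quad \frac{\Phi_t}{\Phi_{t-1}}+\frac{\varepsilon\|e_t\|^2}{M}.\tag{6}$$
The objective is strictly convex and coercive, so the minimizer is unique. The estimator (1) with these weights attains the upper bound in Theorem 4.3. The construction follows the hyperbolic cosine method of Spencer (1977). Unlike (2)–(3), it takes exponential time when evaluated directly.

## 5 Practical Considerations

### 5.1 Confidence Sets and Sensitivity Analysis

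Let $\bar\tau=\bar\theta^Y/\bar\theta^D$ be the average effect among the frame's nonparticipating compliers. Using the weights (2)–(3), we invert a test in the manner of Anderson and Rubin (1949):
$$\mathcal I_\kappa=\left\{x\in[-1,1]:\ (\hat\theta^Y-x\hat\theta^D)^2\le\frac{2\kappa(1+x^2)\,q_J}{\alpha}\left(\frac1T+\frac1M\right)\right\}.$$

**Proposition 5.1 (Coverage and Sensitivity).** Fix any frame and $\alpha\in(0,1)$.

(i) Under Assumption 2, $\mathcal I_1$ contains $\bar\tau$ with probability at least $1-\alpha$.

(ii) Suppose only that $\mathbb P(J=t\mid\text{frame})\le\Gamma/T$ for all $t$, and let the potential variables depend on the date. If the $T$ date-specific vectors $(A_i)_{i\le M}$ span a space of dimension at most $r$, and likewise the vectors $(C_i)_{i\le M}$, then $\mathcal I_{\Gamma(r+1)}$ contains $\bar\tau$ with probability at least $1-\alpha$.

*Proof.* In §C.1.

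Coverage requires no condition on instrument strength or overlap. The parameter $\Gamma$ lets the experiment favor dates whose respondents are especially misleading, and $r$ lets effects and compliance change over time. The set $\mathcal I_\kappa$ has diameter at most
$$\frac{4}{|\hat\theta^D|}\sqrt{\frac{\kappa q_J}{\alpha}\left(\frac1T+\frac1M\right)}.$$
Fixed violations of this kind therefore cost only a constant factor. The sets protect against the worst case and will often be conservative.

### 5.2 Evaluating the Exclusion Restriction

Chen and Huang (2025) also ask how researchers might weigh the exclusion restriction against principal ignorability. Histories of *compliance* give a population-level answer that assumes neither.

Fix a study population with one-sided noncompliance. Let $B_t$ indicate that a unit takes up an offer on date $t$, so that the compliers of an experiment on that date are the units with $B_t=1$. Let $Y^0\in[0,1]$ be the outcome under assignment to control, assumed not to depend on the date. Let $Y_t^1\in[0,1]$ be the outcome under assignment to treatment on date $t$. The exclusion restriction implies that
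$$\delta_t=\mathbb E[(1-B_t)(Y_t^1-Y^0)]$$
is zero. With $\gamma_t=\mathbb P(B_t=1\mid X,B_1,\dots,B_{t-1})$, the experiment identifies
$$\tilde\delta_t=\mathbb E[(1-B_t)Y_t^1]-\mathbb E[(1-\gamma_t)Y^0].$$

**Proposition 5.2 (Identifying Violations of Exclusion).** For every law, $\sum_{t=1}^T(\tilde\delta_t-\delta_t)^2\le1/16$.

*Proof.* In §C.2.

On a uniformly chosen date, the violation is thus identified with root mean squared error at most $1/(4\sqrt T)$. Subtracting $\tilde\delta_t$ from the intent-to-treat effect gives the numerator of the principal score formula (Ding and Lu, 2017). With a long compliance history and a complier share bounded below, that formula is approximately correct on most dates. A large gap between it and the Wald ratio then points to a failure of exclusion.

## 6 Conclusion

We have shown that a complier effect can be generalized under arbitrary selection on stable compliance types and treatment effects. The required inputs are a record of earlier responses, overlap, and an uninformative date. We gave closed-form weights with a finite-sample guarantee, and matching upper and lower bounds on the attainable error. The lower bound also marks the limit of the approach: when $\varepsilon T$ is small, no estimator is uniformly accurate.

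Two questions remain. First, we do not know whether the $\sqrt{\log(1/p)}$ dependence can always be attained in polynomial time. Second, our confidence sets do not become narrower when hidden selection happens to be mild. Placebo analyses that treat earlier solicitations as the selection mechanism may allow such adaptation.

# Supplementary Materials

## A Proofs in Section 3

### A.1 A Bound for Ratios

**Lemma A.1.** Let $d\ge0$, $\tau\in[-1,1]$, and $x,y\in\mathbb R$. Put $z=x/\max\{y,|x|\}$. Then
$$d\,|z-\tau|\le|x-\tau d|+|y-d|.$$

*Proof.* If $x=0$, then $z=0$ and the left side equals $|x-\tau d|$. If $0<|x|\le y$, then $|z|\le1$ and $d(z-\tau)=(d-y)z+(x-\tau d)$. Otherwise $z=\operatorname{sign}(x)$ and $zx>y$, so
$$d\,|z-\tau|=d-z\tau d\le(d-y)+z(x-\tau d).\qquad\square$$

### A.2 Theorem 3.1 (Total Bias from Hidden Selection)

Let $\xi_t=R_t/\pi_t-1$. Conditioning on $X_t$ gives $\tilde\theta_t^Y=\mathbb E[R_tA(1-\pi_t)/\pi_t]$. Since $R_t(1-\pi_t)/\pi_t-(1-R_t)=\xi_t$,
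$$\tilde\theta_t^Y-\theta_t^Y=\mathbb E[\xi_tA].$$
We have $\mathbb E[\xi_t\mid X_t]=0$, and $\xi_s$ is a function of $X_t$ for $s<t$. Hence the $\xi_t$ are orthogonal. Also $\mathbb E[\xi_t^2]=\mathbb E[1/\pi_t]-1\le1/\varepsilon$. Bessel's inequality and $A^2\le C$ give
$$\sum_t(\mathbb E[\xi_tA])^2\le\mathbb E[A^2]/\varepsilon\le\bar p/\varepsilon.$$
The same argument applies to $C$.

Since $|\tilde\theta_t^Y|\le\tilde\theta_t^D$, Lemma A.1 gives $\theta_t^D|\tilde\tau_t-\tau_t|\le|\tilde\theta_t^Y-\theta_t^Y|+|\tilde\theta_t^D-\theta_t^D|$. Average over $t$ and apply the Cauchy–Schwarz inequality. $\square$

## B Proofs in Section 4

### B.1 Preliminaries

Write $a=(A_i)_{i\le M}$ and $c=(C_i)_{i\le M}$. Every statement below about $(\hat\theta^Y,a)$ holds for $(\hat\theta^D,c)$ with the same proof.

*Error decomposition.* Given the frame and $J$, the variables $\tilde A_i=(2Z_i-1)(2Y_i-1)$ are independent, lie in $[-1,1]$, and have means $A_i$. Their variances are therefore at most $1-A_i^2$. For either of our weighting rules, $e_J$ is a function of the frame and $J$, and
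$$M(\hat\theta^Y-\bar\theta^Y)=e_J^\top a+\sum_{i:S_i=1}e_{Ji}(\tilde A_i-A_i).\tag{7}$$
If $J$ is independent of the frame, which includes the case of fixed $J$, then $\mathbb E(\bar\theta^Y-\theta_J^Y)^2\le\bar p/M$. Consequently,
$$M\,\mathbb E|\hat\theta^Y-\theta_J^Y|\le\mathbb E|e_J^\top a|+\mathbb E\|e_J\|+\sqrt{M\bar p}.\tag{8}$$

*Oracle weights.* Let $\mathcal F_t$ be generated by $(X_{ti})_{i\le M}$, and define $e_t^\circ\in\mathcal E_t$ by $e_{ti}^\circ=R_{ti}/\pi_{ti}-1$. Under Assumption 3, its coordinates are independent given $\mathcal F_t$, and
$$\mathbb E[e_{ti}^\circ\mid\mathcal F_t]=0,\qquad \mathbb E[(e_{ti}^\circ)^2\mid\mathcal F_t]\le1/\varepsilon,\qquad |e_{ti}^\circ|\le1/\varepsilon.\tag{9}$$
As is usual for balancing weights (e.g., Hirshberg, Maleki and Zubizarreta, 2019), we bound each minimum by evaluating the objective at this unknown feasible point.

### B.2 Theorem 4.1 (Finite-Sample Guarantee)

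Let $Q_t=(M+t)I-G_t$. We show by induction that $Q_t\succ0$ and $\operatorname{tr}(Q_t^{-1})\le1$. This holds for $Q_0=MI$.

Suppose that it holds for $t-1$. Then $H_t=(Q_{t-1}+I)^{-1}\succ0$, so $\Sigma_t\succ0$ and $e_t$ is well defined. For $x>0$, we have $(x+1)^{-1}+(x+1)^{-2}\le x^{-1}$. Applying this to the eigenvalues of $Q_{t-1}$ gives
$$\operatorname{tr}(H_t)+\operatorname{tr}(H_t^2)\le\operatorname{tr}(Q_{t-1}^{-1})\le1.\tag{10}$$
If $e_t=0$, then $Q_t=H_t^{-1}$ and the step is complete. Otherwise, (2) gives
$$q_t-e_t^\top H_te_t\ge\frac{e_t^\top H_t^2e_t}{\operatorname{tr}(H_t^2)}>0.$$
Hence $Q_t=H_t^{-1}-e_te_t^\top/q_t\succ0$. By the Sherman–Morrison formula and (10),
$$\operatorname{tr}(Q_t^{-1})=\operatorname{tr}(H_t)+\frac{e_t^\top H_t^2e_t}{q_t-e_t^\top H_te_t}\le\operatorname{tr}(H_t)+\operatorname{tr}(H_t^2)\le1.$$
This completes the induction. In particular $G_T\prec(M+T)I$, which gives (4).

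Next, let $\Omega=aa^\top+\operatorname{diag}(1-A_i^2)$. This matrix is positive semidefinite and has trace $M$. By (7), the second moment of $M(\hat\theta^Y-\bar\theta^Y)$ given the frame and $J=t$ is at most $e_t^\top\Omega e_t$. If $q_t=0$, then $e_t=0$ and the error is zero. The left side of (5) is therefore at most
$$\frac1{M^2T}\sum_t\frac{e_t^\top\Omega e_t}{q_t}=\frac{\operatorname{tr}(\Omega G_T)}{M^2T}\le\frac{M(M+T)}{M^2T}=\frac1T+\frac1M.$$

Finally, $\Sigma_t$ is $\mathcal F_t$-measurable. By (10) and $\operatorname{tr}(K_t)\le M$, its trace is at most $4$. Thus (9) yields
$$\mathbb E[q_t\mid\mathcal F_t]\le\mathbb E[(e_t^\circ)^\top\Sigma_te_t^\circ\mid\mathcal F_t]\le\operatorname{tr}(\Sigma_t)/\varepsilon\le4/\varepsilon.\qquad\square$$

### B.3 Theorem 4.2 (Consistency of the Sequential Balancing Estimator)

By (2), both $\|e_t\|^2$ and $e_t^\top K_te_t$ are at most $Mq_t$. In particular, $\mathbb E\|e_t\|\le2\sqrt{M/\varepsilon}$.

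*Part (i).* The Cauchy–Schwarz inequality, (4), and $\mathbb E\|a\|^2\le M\bar p$ give
$$\mathbb E|e_J^\top a|\le\sqrt{\mathbb E[q_J]\;\mathbb E\frac{(e_J^\top a)^2}{q_J}}\le\sqrt{\frac4\varepsilon\cdot\frac{(M+T)M\bar p}{T}}\le2M\sqrt{\frac{\bar p}{\varepsilon T}}+2\sqrt{\frac M\varepsilon}.$$
By (8), $\mathbb E|\hat\theta^Y-\theta_J^Y|\le2\sqrt{\bar p/(\varepsilon T)}+5/\sqrt{\varepsilon M}$. Add the same bound for $\hat\theta^D$ and apply Lemma A.1.

*Part (ii).* Let $f\in\mathbb R^M$ have coordinates $\mathbb E[A_i\mid X_{ti},R_{ti}]$. The reproducing property gives $|e_t^\top f|\le\Lambda\sqrt{e_t^\top K_te_t}\le\Lambda\sqrt{Mq_t}$. Given $(X_{ti},R_{ti})_{i\le M}$, the vector $e_t$ is fixed, and the coordinates of $a-f$ are independent and centered with variances at most one. Hence
$$\mathbb E|e_t^\top a|\le\Lambda\,\mathbb E\sqrt{Mq_t}+\mathbb E\|e_t\|\le2(\Lambda+1)\sqrt{M/\varepsilon}.$$
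By (8), $\mathbb E|\hat\theta^Y-\theta_t^Y|\le(2\Lambda+5)/\sqrt{\varepsilon M}$. Conclude as in part (i). $\square$

### B.4 Theorem 4.3 (Minimax Rate): Upper Bound

The loss is at most $2$, so we may assume $\rho\le1$. Let $L=\log(1/p)$ and $b=L/T+1/(pM)$. Then $b/\varepsilon\le\rho^2\le1$, so $\lambda=\sqrt{\varepsilon b}\le\varepsilon$. We use the weights (6).

*Step 1: The potential grows slowly.* We have $\exp(x)\le1+x+x^2$ for $|x|\le1$. Together with (9), this gives, for every $v\in\{-1,0,1\}^M$,
$$\mathbb E[\cosh(\lambda v^\top e_t^\circ)\mid\mathcal F_t]\le\exp(\lambda^2|v|/\varepsilon).$$
The vectors $e_1,\dots,e_{t-1}$ are $\mathcal F_t$-measurable. Each of the two terms in (6) therefore has conditional expectation at most one when evaluated at $e_t^\circ$. So the minimum has conditional expectation at most two. Both terms are nonnegative, and hence
$$\mathbb E[\Phi_t\mid\mathcal F_t]\le2\Phi_{t-1},\qquad \mathbb E\|e_t\|^2\le2M/\varepsilon.$$
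By iteration and Jensen's inequality, $\mathbb E\log\Phi_T\le T\log2$.

*Step 2: The potential controls every variable supported on compliers.* Let $m=\sum_iC_i$. Take any $v\in\{-1,0,1\}^M$ whose support is exactly the set of compliers. Since $-\log(1-p)\le2p$,
$$-\log\nu(v)\le m\log(2/p)+2pM.$$
Keep only this $v$ in the sum defining $\Phi_T$, and use $\cosh x\ge\exp(|x|)/2$. This gives
$$\sum_{t=1}^T|e_t^\top v|\le\frac{\log\Phi_T+T\log2+m\log(2/p)+2pM}{\lambda}+\frac{\lambda Tm}{\varepsilon}.$$
The inequality holds for every realization of the frame. Both $a$ and $c$ are convex combinations of such vectors $v$, so it holds for them too.

*Step 3: Conclusion.* We have $\mathbb E[m]=M\bar p\ge Mp$. Also $\log(2/p)+2\le3L$, because $L\ge\log4$. Taking expectations and dividing by $TM\bar p$,
$$\frac{\mathbb E|e_J^\top a|}{M\bar p}\le\frac1\lambda\left(\frac{2\log2}{pM}+\frac{3L}T\right)+\frac\lambda\varepsilon\le\frac{3b}\lambda+\frac\lambda\varepsilon=4\sqrt{\frac b\varepsilon}\le4\rho.$$
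After division by $M\bar p$, the other two terms in (8) are at most $\sqrt2\rho$ and $\rho$. Since $\theta_t^D\ge\bar p/4$ for all $t$, Lemma A.1 gives
$$\mathbb E|\hat\tau-\tau_J|\le4\cdot2\cdot(5+\sqrt2)\rho\le52\rho.\qquad\square$$

### B.5 Theorem 4.3 (Minimax Rate): Lower Bound

We first need a fact about binomial tails. As before, $L=\log(1/p)\ge\log4$.

**Lemma B.1.** Let $W$ be binomial with mean $\mu$, let $F(j)=\mathbb P(W\ge j)$, and let $k$ be the largest integer with $F(k)>p$. Then
$$1-\frac{F(k+1)}{F(k)}\ge\frac1{20}\min\{1,\sqrt{L/\mu}\}.$$

*Proof.* The claim is immediate if $F(k+1)=0$, which covers $\mu=0$. Otherwise, let $\eta_j=\log\{F(j)/F(j+1)\}$. The binomial mass function is log-concave, so its hazard is nondecreasing, and so is $\eta_j$.

Put $k_0=\lceil\mu-\sqrt{2\mu}\rceil\ge0$. Chebyshev's inequality gives $F(k_0)\ge1/2$, so $k\ge k_0$. Bernstein's inequality gives $\mathbb P(W\ge\mu+\sqrt{2\mu L}+2L/3)\le p$. Thus
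$$k-k_0+1\le\sqrt{2\mu L}+2L/3+\sqrt{2\mu}+1\le3\sqrt{\mu L}+2L.$$
Moreover, $\sum_{j=k_0}^k\eta_j=\log\{F(k_0)/F(k+1)\}\ge\log\{1/(2p)\}\ge L/2$. It follows that
$$\eta_k\ge\frac{L/2}{3\sqrt{\mu L}+2L}\ge\frac1{10}\min\{1,\sqrt{L/\mu}\}.$$
Finally, $1-\exp(-x)\ge\min\{1,x\}/2$ for $x\ge0$. $\square$

We now bound the minimax risk by each term of $\rho$ in turn. Neither construction uses covariates.

**The cost of hidden selection.** Let $h=\lfloor T/2\rfloor$ and $W\sim\operatorname{Bin}(h,\varepsilon)$. With $F$ and $k$ as in Lemma B.1, define
$$\varphi(x)=\frac p{F(k)}\mathbf 1\{x\ge k+1\}\in[0,1].$$
Then $\mathbb E\varphi(W+1)=p$ and $\mathbb E\varphi(W)=p\beta$, where $\beta=F(k+1)/F(k)$.

*The laws.* Let $R_1,\dots,R_T$ be i.i.d. Bernoulli$(2\varepsilon)$. Let $\zeta_0,\dots,\zeta_T$ be independent fair coins in $\{0,1\}$, and put $U_t=R_t\zeta_t$. For a set $s\subseteq\{1,\dots,T\}$ of size $h$ or $h+1$, define a hidden score
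$$V_s=\sum_{j\in s}U_j+\zeta_0\mathbf 1\{|s|=h\}.$$
Under the law $P_s$, given all these variables, a unit is

- a complier with $Y(0)=Y(1)=0$, with probability $p$;
- a complier with $Y(0)=0$ and $Y(1)=1$, with probability $\varphi(V_s)/2$;
- a never-taker with $Y(0)=Y(1)=0$, otherwise.

The score is stochastically at most $W+1$, so $p\le\bar p\le3p/2$. Compliers of the first kind give $\mathbb P(R_t=0,C=1)\ge p(1-2\varepsilon)\ge p/2$. Hence $P_s\in\mathcal P(T,\varepsilon,p)$. Given $(U_1,\dots,U_T,\zeta_0)$ and the potential variables, the responses are independent with probabilities $1$ or $\varepsilon/(1-\varepsilon)$. So overlap also holds conditionally on the potential variables.

*Indistinguishable pairs.* Fix $s$ with $|s|=h$ and a date $t\notin s$. Compare $P_s$ and $P_{s\cup\{t\}}$ when $J=t$. The full response vector has the same law under both. Given a response vector with $R_t=1$, the two scores are $\sum_{j\in s}U_j+\zeta_0$ and $\sum_{j\in s}U_j+\zeta_t$, which have the same law. The data therefore have the same distribution, for any $M$, even if all $T$ responses are revealed.

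*Different estimands.* Given $R_t=0$, the two scores are distributed as $W+\zeta_0$ and $W$. The respective means of $\varphi$ are $g_0=p(1+\beta)/2$ and $g_1=p\beta$. The two values of $\tau_t$ are $g_0/(2p+g_0)$ and $g_1/(2p+g_1)$. On $[0,p]$, the derivative of $g\mapsto g/(2p+g)$ is at least $2/(9p)$. By Lemma B.1 and $h\varepsilon\le\varepsilon T$, the estimands differ by at least
$$\frac{1-\beta}9\ge\Delta:=\frac1{180}\min\left\{1,\sqrt{\frac L{\varepsilon T}}\right\}.$$
For any estimator, the two risks conditional on $J=t$ thus sum to at least $\Delta$.

*Averaging.* Draw $|s|$ uniformly from $\{h,h+1\}$, and then draw $s$ uniformly among sets of that size, independently of $J$. The pairs $\{(s,t),(s\cup\{t\},t)\}$ above are disjoint, and their number is
$$n_*=\binom Th(T-h)=\binom T{h+1}(h+1).$$
The two members of a pair have probabilities $(T-h)/(2Tn_*)$ and $(h+1)/(2Tn_*)$. Each is at least $1/(4n_*)$. The average risk, and hence the maximum risk, is at least
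$$\frac\Delta4=\frac1{720}\min\left\{1,\sqrt{\frac L{\varepsilon T}}\right\}.\tag{11}$$

**The cost of sampling.** Now let the $R_t$ be i.i.d. Bernoulli$(\varepsilon)$, independent of the potential variables. Let a unit be a complier with probability $p$ and a never-taker otherwise. Set $Y(1)=0$ and $Y(0)\mid C\sim\text{Bernoulli}(1/2+xC)$. Compare $x=0$ with
$$x=x_1:=\frac12\min\left\{1,\frac1{p\sqrt{\varepsilon M}}\right\}.$$
Both laws belong to the class, and their estimands differ by $x_1$. The data differ only in the outcomes of participants assigned to control, which are Bernoulli$(1/2+px)$. Bounding the Bernoulli Kullback–Leibler divergence by the chi-squared divergence, the total divergence is at most
$$M\cdot\frac\varepsilon2\cdot4p^2x_1^2\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound gives a maximum risk of at least
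$$\frac{x_1}4=\frac18\min\left\{1,\frac1{p\sqrt{\varepsilon M}}\right\}.\tag{12}$$
The larger of (11) and (12) is at least $\min\{1,\rho\}/1440$. $\square$

## C Proofs in Section 5

### C.1 Proposition 5.1 (Coverage and Sensitivity)

Condition on the frame. Since $\bar\theta^Y=\bar\tau\bar\theta^D$, the Cauchy–Schwarz inequality gives
$$(\hat\theta^Y-\bar\tau\hat\theta^D)^2\le(1+\bar\tau^2)\big\{(\hat\theta^Y-\bar\theta^Y)^2+(\hat\theta^D-\bar\theta^D)^2\big\}.$$
By Markov's inequality, it suffices to show that each squared error, divided by $q_J$, has expectation at most $\kappa(1/T+1/M)$. For part (i), this is (5).

For part (ii), let $a^{(t)}$ be the effect vector on date $t$, and let $\Pi$ be the orthogonal projection onto the span of these vectors. Since $\|a^{(t)}\|^2\le M$, we have $(e_t^\top a^{(t)})^2\le M\|\Pi e_t\|^2$. By (7) and $G_T\prec(M+T)I$,
$$\mathbb E\frac{(\hat\theta^Y-\bar\theta^Y)^2}{q_J}\le\frac{\Gamma\{M\operatorname{tr}(\Pi G_T)+\operatorname{tr}(G_T)\}}{M^2T}\le\Gamma(r+1)\left(\frac1T+\frac1M\right).$$
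The same argument applies to $\hat\theta^D$. $\square$

### C.2 Proposition 5.2 (Identifying Violations of Exclusion)

We have $\tilde\delta_t-\delta_t=\mathbb E[(\gamma_t-B_t)Y^0]$. The variables $\gamma_t-B_t$ are martingale differences, so they are centered and orthogonal. Each has variance at most $1/4$. Bessel's inequality gives
$$\sum_t(\tilde\delta_t-\delta_t)^2\le\operatorname{Var}(Y^0)/4\le1/16.\qquad\square$$
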